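# Data-Independent Regularization of Sharpness-Aware Minimization for Bilinear Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharpness-aware minimization (SAM) balances the two factors of an inner product, and noise in the data changes only how fast this happens. On a matrix product, the data also change which factorization is preferred. This work determines which bilinear layers behave in the first way. Under a lower bound on the width, we prove that i) the factorization preferred by SAM is independent of the data if and only if the part of the layer that SAM uses is a product of *Hurwitz–Radon multiplications*; and ii) it always has minimum norm if and only if the whole layer is such a product. An indecomposable layer with $k$ outputs therefore needs factors of dimension at least $2^{k/2-1}$, whatever its width. Circular convolution qualifies and zero-padded convolution does not. Convolution on a finite group qualifies exactly for abelian groups and $Q_8\times\mathbb Z_2^m$. On Hurwitz–Radon products, we also derive the exact balancing law of SAM at finite step size and radius.

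## 1 Introduction

Sharpness-aware minimization (SAM) trains a model against small adversarial perturbations of its weights (Foret et al., 2021). When the model is a product of two factors, many weights compute the same function, and SAM has to choose among them.

Li, Zhang and He (2024) studied this choice through the *balancedness* $\frac12(\|x\|^2-\|y\|^2)$ and found two behaviors. For losses $f(x^\top y)$, which they call overparametrized (OP), balancedness is driven to zero and noise speeds this up. For non-overparametrized (NOP) losses $f(xy^\top)$, it is driven only to a threshold that depends on the stochastic gradients.

They separate the two cases by counting parameters. However, a layer with two outputs and arbitrarily many parameters can already prefer arbitrarily unbalanced weights (Sec. 2.2). This raises a first question (**Q1**): *for which layers is the factorization preferred by SAM independent of the data?*

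Li et al. also replace SAM with a cheaper explicit regularizer. The simplest regularizer that ignores the data is weight decay, which suggests a second question (**Q2**): *for which layers does SAM always factorize its output as weight decay would?*

We answer both questions for general bilinear layers. Fix an injective linear map $A:\mathbb R^k\to\mathbb R^{d_1\times d_2}$. The layer of width $r$ has weights $X\in\mathbb R^{d_1\times r}$, $Y\in\mathbb R^{d_2\times r}$, and output $\phi(X,Y)\in\mathbb R^k$ defined by
$$\langle a,\phi(X,Y)\rangle=\operatorname{tr}\big(X^\top A(a)Y\big),\qquad a\in\mathbb R^k. \tag{1}$$
Every such layer is scale-invariant. OP is the case $d_1=d_2=k=1$. The matrix product $XY^\top$ of NOP, LoRA and attention is the case where $A$ is onto. Hadamard products and multichannel convolutions are also covered.

Our contributions are as follows.

- **Classification.** Both questions are decided by the identity $A(a)^\top A(a)=A(a)A(a)^\top=\|a\|^2I$, which must hold block by block. Sufficiency is easy. The main work is necessity, where no block structure, symmetry or invertibility is assumed.
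- **Dynamics.** On these layers, each SAM step multiplies the balancedness of each block by an explicit scalar. For the squared loss, this gives a contraction that persists as the noise vanishes.

**Notation.** $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean or Frobenius. Put $n=d_1+d_2$ and
$$W=\begin{pmatrix}X\\Y\end{pmatrix},\qquad H(a)=\begin{pmatrix}0&A(a)\\A(a)^\top&0\end{pmatrix},\qquad J=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
Let $\mathcal H=\{H(a):a\in\mathbb R^k\}$. Then $\langle a,\phi(W)\rangle=\frac12\langle W,H(a)W\rangle$, and $JHJ=-H$ for $H\in\mathcal H$. For a subspace $V$, we write $W\subset V$ if every column of $W$ lies in $V$.

### 1.1 Related Work

**Balancedness under SAM.** Cao et al. (2025) extend the dynamics of Li et al. (2024) to tensorized models. Both works use an infinitesimal step size and expand in the radius. Wen et al. (2023) identify the notions of sharpness that SAM penalizes. Andriushchenko and Flammarion (2022) and Moon et al. (2026) study diagonal networks.

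**Flatness, norm and noise.** The closest results concern the matrix product. Ding et al. (2022) show that flat, minimum-norm and balanced solutions coincide for the identity measurement map, differ in general, and are close when the data are well conditioned. Ziyin et al. (2024) show that SGD has a data-dependent noise equilibrium, which becomes exact balance for scalar input and output. Xu et al. (2026) compute the resulting sharpness in deep linear networks. These works fix a model and study how the answer varies with the data. Here all datasets are allowed and the models are classified. To our knowledge, no such classification was known for SAM or for the trace of the Hessian.

**Clifford systems.** The blocks that appear are those of Radon (1922) and Hurwitz (1923). They also classify quadratic harmonic morphisms (Ou and Wood, 1996), where conformality of the Jacobian is assumed at every point. Our hypotheses concern only minimizers. The quartic $\Delta_j^2$ in Sec. 5 is a variant of the polynomial of Ferus, Karcher and Münzner (1981).

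## 2 Preliminaries

### 2.1 Recap of SAM

A dataset $\{(a_i,b_i)\}_{i=1}^N$ defines residuals $e_i=\langle a_i,\phi(W)\rangle-b_i$, losses $f_i=e_i^2/2$, and their average $f$. The per-sample SAM objective with radius $\rho$ satisfies, uniformly on bounded sets,
$$\frac1N\sum_i\max_{\|\epsilon\|\le\rho}f_i(W+\epsilon)=f(W)+\rho R(W)+O(\rho^2),\qquad R(W)=\frac1N\sum_i|e_i|\,\|H(a_i)W\|.$$
Hence, as $\rho\to0$, every limit point of its minimizers minimizes $R$ among the minimizers of $f$.

Under Assumption 1 below, $\phi$ is onto, so all minimizers of $f$ have the same residuals. A dataset is *noisy* if none of these residuals is zero, and *complete* if the $a_i$ span $\mathbb R^k$. The component of $W$ in $\bigcap_i\ker H(a_i)$ is *frozen*: it affects neither $f$ nor $R$, and SAM never updates it.

**Definition 1.** A *SAM solution* of a noisy dataset is a $W$ with zero frozen component that minimizes $R$ among the minimizers of $f$. The layer is *rigid* if every SAM solution is also a SAM solution of each complete noisy dataset whose loss it minimizes.

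SAM solutions exist because, with the residuals fixed, $R$ is a norm on the non-frozen weights. On a rigid layer, the data decide which output is learned but not how it is factorized.

### 2.2 Prelude on Rigidity

For OP, $R$ is a multiple of $(\|x\|^2+\|y\|^2)^{1/2}$ on the minimizers of $f$. Thus every SAM solution has $x=\pm y$.

Now add one output, so that $\phi=(x^\top y_1,x^\top y_2)$ with $x,y_1,y_2\in\mathbb R^r$. Observe the first output with labels $0$ and $2$, and the second with labels $\pm s$. A SAM solution has $y_2=0$ and $\|y_1\|=1/\|x\|$, where $t=\|x\|$ minimizes $\sqrt{t^2+t^{-2}}+st$. For $s\ge1$, comparison with $t=s^{-1/2}$ gives $\|x\|\le3/\sqrt s$. The imbalance is unbounded in $s$ at every width. This is a SAM analogue of the effect found by Ziyin et al. (2024).

### 2.3 Assumptions and Prerequisites

**Assumption 1.** The matrices in $\mathcal H$ have no common kernel, and $(r+1)(r+2)>2k$.

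This is assumed throughout. The first part discards weights that never enter the output. The second holds whenever $r\ge\sqrt{2k}$.

A *sublayer* is a subspace of $\mathbb R^n$ invariant under $J$ and $\mathcal H$. Equivalently, it is a common diagonal block of the matrices $A(a)$ in suitable orthonormal bases. The layer is *indecomposable* if its only sublayers are $0$ and $\mathbb R^n$.

**Definition 2.** A sublayer $V$ is a *Hurwitz–Radon (HR) product* if it is an orthogonal sum of nonzero sublayers $V_1,\dots,V_s$, and there are linear coordinates $a=(a^1,\dots,a^s)\in\mathbb R^{k_1}\times\dots\times\mathbb R^{k_s}$ on all of $\mathbb R^k$ such that
$$H(a)^2=\|a^j\|^2I\quad\text{on }V_j. \tag{2}$$

We write $(\phi_1,\dots,\phi_s)$ for the output in the dual coordinates, and $W_j$ for the component of $W$ in $V_j$. Real, complex, quaternion and octonion multiplication are examples with $s=1$.

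Write $d=2^{4p+q}\cdot(\text{odd})$ with $0\le q\le3$. The Hurwitz–Radon theorem states that a linear map $A:\mathbb R^k\to\mathbb R^{d\times d}$ with $A(a)^\top A(a)=\|a\|^2I$ exists if and only if $k\le\varrho(d):=8p+2^q$. Note that $\varrho(d)\le2\log_2d+2$.

## 3 SAM for Rigid Layers

This section answers Q1. All proofs are in the appendix.

**Theorem 1.** (Classification.) *A layer is rigid if and only if some HR product $V\subset\mathbb R^n$ contains all of its SAM solutions. In that case, every SAM solution satisfies*
$$X^\top X=Y^\top Y,\qquad \|W_j\|^2=2\|\phi_j(W)\|\quad\text{for all }j.$$

The complement of $V$ may be nonzero. For example, on $\phi=x_1^\top y_1+2x_2^\top y_2$, SAM solutions never use the second term.

**Width does not produce rigidity.** Condition (2) does not involve $r$. Instead, it forces the dimension of each block to be exponential in its number of outputs.

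**Corollary 1.** *An indecomposable layer is rigid if and only if $d_1=d_2=d$ and $A(a)^\top A(a)$ is a multiple of $I$ for every $a$. This forces $k\le\varrho(d)$, and hence $d\ge2^{k/2-1}$. Unless $d_1=d_2=1$, neither the matrix product nor the zero-padded convolution $A(a)_{pq}=a_{p+q-1}$ is rigid.*

In particular, the query–key product of attention, which Li et al. (2024) assign to OP by counting variables, is not rigid.

**Extension to group convolutions.** Let $G$ be a finite group and $\phi=\sum_{c=1}^r x_c*y_c$, with $x_c,y_c$ in the group algebra $\mathbb R[G]$. Let $Q_8$ denote the quaternion group.

**Corollary 2.** *Convolution on $G$ is rigid if and only if $G$ is abelian or $G\cong Q_8\times\mathbb Z_2^m$ for some $m\ge0$. In these cases, the whole layer is an HR product.*

Thus the padding of a convolution decides whether the preferred factorization depends on the data.

## 4 SAM versus Weight Decay

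Next, we answer Q2. Call $W$ *norm-minimal* if it has the least norm among the weights with output $\phi(W)$.

**Theorem 2.** *The following are equivalent.*

1. *Every SAM solution is norm-minimal.*
2. *Every complete noisy dataset has at least one norm-minimal SAM solution.*
3. *The whole space $\mathbb R^n$ is an HR product.*

**The induced penalty is a group lasso.** On an HR product, the least squared norm of weights with output $\phi$ is $2\sum_j\|\phi_j\|$. At those weights,
$$R=\frac1N\sum_i|e_i|\Big(2\sum_j\|a_i^j\|^2\,\|\phi_j\|\Big)^{1/2}.$$
So the data set only the weights of the groups. Other penalties induced by weight decay, such as the nuclear norm, always come with a dataset on which no SAM solution is norm-minimal.

**Extension to flat minima and SGD.** Both theorems and their proofs remain valid if $R$ is replaced by $\operatorname{tr}\nabla^2f=\frac1N\sum_i\|H(a_i)W\|^2$, or by the SGD penalty $\frac1N\sum_i\|\nabla f_i\|^2$ used by Xu et al. (2026). In particular, Theorem 2 identifies the layers whose flattest minima are norm-minimal for all data.

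## 5 Dynamics on Hurwitz–Radon Products

Secs. 3 and 4 concern minimizers. We now turn to the algorithm, assuming that $\mathbb R^n$ is an HR product. For any differentiable minibatch loss $\ell$ of the output, one SAM step with step size $\eta$ is
$$g=\nabla\ell(\phi(W)),\qquad \tau=\rho/\|H(g)W\|,\qquad \tilde W=W+\tau H(g)W,$$
$$\tilde g=\nabla\ell(\phi(\tilde W)),\qquad W^+=W-\eta H(\tilde g)\tilde W,$$
where $H(g)W\ne0$ is assumed. Define
$$B_j=W_j^\top JW_j,\qquad \Delta_j=\big(\|W_j\|^4-4\|\phi_j(W)\|^2\big)^{1/2}.$$
Here $B_j$ is $X^\top X-Y^\top Y$ for block $j$. All $\Delta_j$ vanish exactly when $W$ is norm-minimal. For OP, $\Delta=\|x+y\|\,\|x-y\|$, which also detects misaligned factors of equal norm.

**Theorem 3.** (Dynamics of SAM.) *For every $\eta$ and $\rho$, we have $B_j^+=c_jB_j$ and $\Delta_j^+=|c_j|\Delta_j$, where*
$$c_j=1-2\eta\tau\langle g^j,\tilde g^j\rangle-\eta^2\|\tilde g^j\|^2\big(1-\tau^2\|g^j\|^2\big).$$
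*Suppose further that $\ell$ is the squared loss of one sample $(a,b)$ with $\max_j\|a^j\|\le1$. Let $e,\tilde e$ be its residuals at $W,\tilde W$, and let $h=\|H(a)W\|$. If $h\ge\rho$ and $\eta|\tilde e|\le\frac12$, then*
$$0\le c_j\le\exp\Big(-\eta\|a^j\|^2\Big(\frac{2\rho|e|}{h}+\rho^2\Big)\Big).$$

The first term in the exponent is the effect of noise identified by Li et al. (2024). The second falls within their error term and remains as the residual tends to zero. For an inner product and $\rho=0$, the identity reduces to the known law for gradient descent; see, e.g., Beneventano and Woodworth (2025).

## 6 Discussions

The inner product is the smallest Hurwitz–Radon multiplication, and this explains why its SAM solutions are factorized in the same way for all data. Under Assumption 1, products of such multiplications are the only layers with this property, up to weights that SAM never uses.

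**Limitations and future directions.** Theorems 1 and 2 concern global minimizers of the first-order penalty $R$. They do not assert that the iterates reach these minimizers on a general layer. The rate in Theorem 3 applies only to steps that meet its conditions. Narrower and deeper layers are left open. So are two weaker properties: rigidity among complete datasets only, and balancedness of all SAM solutions without rigidity.

## A Auxiliary Results

In the appendix, weight matrices may have any number of columns unless width $r$ is specified. For $0\ne H\in\mathcal H$, let $\sigma(H)$ be its smallest positive eigenvalue and $E(H)$ the corresponding eigenspace. The spectrum of $H$ is symmetric, and $E(-H)=JE(H)$. Moreover,
$$H^2-\sigma(H)H\succeq0,\quad\text{with kernel }E(H)\oplus\ker H. \tag{3}$$

We encode the output of $W$ as the functional $\pi(W)\in\mathcal H^*$ given by $\pi(W)(H)=\langle W,HW\rangle$. Concatenating columns gives $\pi([W,W'])=\pi(W)+\pi(W')$, and $\pi(JW)=-\pi(W)$. So the image of $\pi$ is a subspace. Its annihilator is zero, and hence $\pi$ is onto. For $M\succeq0$ commuting with $J$, let
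$$N_M(z)=\inf\{\langle W,MW\rangle:\pi(W)=z\}.$$
This is a seminorm, and a norm if $M\succ0$.

### A.1 Duality and Width

**Lemma 1.** *For each $z$ there is $\Lambda\in\mathcal H$ with $\pm\Lambda\preceq M$ and $z(\Lambda)=N_M(z)$. Every $W$ attaining $N_M(z)$ satisfies $MW=\Lambda W$.*

*Proof.* Let $\Lambda$ be a subgradient of $N_M$ at $z$. Then $z'(\Lambda)\le N_M(z')$ for all $z'$, with equality at $z$. Taking $z'=\pi(w)$ gives $\Lambda\preceq M$, and conjugating by $J$ gives $-\Lambda\preceq M$. If $W$ attains the infimum, then $\langle W,(M-\Lambda)W\rangle=0$, so $(M-\Lambda)W=0$. ∎

The lemma also applies with any subspace of $\mathcal H$ in place of $\mathcal H$.

**Width $r$ suffices.** Consider $\mathcal Z=\{Z\succeq0:\operatorname{tr}(HZ)=z(H)\text{ for all }H\in\mathcal H\}$, where $Z$ stands for $WW^\top$. An extreme point of $\mathcal Z$ of rank $p$ satisfies $p(p+1)/2\le k$ (Barvinok, 1995; Pataki, 1998), so $p\le r$. Every point of $\mathcal Z$ is a convex combination of extreme points plus a recession direction, which is positive semidefinite (Rockafellar, 1970, Thm. 18.5). Hence $\pi$ is onto at width $r$, and restricting to width $r$ does not change $N_M$.

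**Test datasets.** Given an output $\phi_0$ and $0\ne H=H(a_1)$, extend $a_1$ to a basis of $\mathbb R^k$. For $\varepsilon>0$, use the samples $(a,\langle a,\phi_0\rangle\pm1)$ with $a\in\{a_1,\varepsilon a_2,\dots,\varepsilon a_k\}$. This dataset is complete and noisy. Its loss is minimized exactly on $\{\phi=\phi_0\}$, where $R$ is proportional to
$$\|HW\|+\varepsilon\sum_{i\ge2}\|H(a_i)W\|. \tag{4}$$

### A.2 Splitting Along a Kernel

Fix $P\in\mathcal H$ with $\sigma(P)=1$. Put $E=E(P)$, $K=\ker P$, and $\mathcal I=\{H\in\mathcal H:HK=0\}$. Let $\mathcal I^\perp\subset\mathcal H^*$ be the annihilator of $\mathcal I$.

**Lemma 2.** *Suppose that $N_{P^2}(z)$ is attained for every $z$. Let $U\subset E$, $z_1=\pi(U)$, and $z_0\in\mathcal I^\perp$.*

*(a) Some matrix in $K$ has output $z_0$. Every $W$ attaining $N_{P^2}(z_1+z_0)$ has the form $W_1+W_0$, with $W_1\subset E$, $W_0\subset K$, and $\|W_1\|=\|U\|$.*

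*(b) Suppose also that, for all $U'\subset E$, $H\in\mathcal H$ and $t\in\mathbb R$,*
$$N_{(P+tH)^2}(\pi(U'))\ge\|U'\|^2+2t\langle U',HU'\rangle. \tag{5}$$
*Then $HE\perp K$ for all $H\in\mathcal H$. In (a), $\pi(W_1)=z_1$ and $\pi(W_0)=z_0$.*

*(c) In addition to (5), let $M\succ0$ commute with $J$ and satisfy $ME\perp K$. Suppose that $U$ attains $N_M(z_1)$, and that for every $z$ some matrix attains both $N_{P^2}(z)$ and $N_M(z)$. Then $\mathcal H=\mathcal I+\{H:HU=0\}$.*

*Proof.* (a) If $\pm\Lambda\preceq P^2$, then $\Lambda K=0$. So Lemma 1 gives $N_{P^2}(z_0)=0$, and a matrix attaining this value lies in $K$. Concatenating it with $U$ gives
$$\|PW\|^2=N_{P^2}(z_1+z_0)\le\|U\|^2=(z_1+z_0)(P)=\langle W,PW\rangle.$$
The claim follows from (3).

(b) Consider any $W$ with $\pi(W)-z_1\in\mathcal I^\perp$ and $\|PW\|=\|U\|$. By (a), there is $W'\subset K$ with $\pi([W,W'])=z_1$. Then (5) gives, for all $t$,
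$$\|U\|^2+2tz_1(H)\le\|(P+tH)W\|^2+t^2\|HW'\|^2.$$
The constant terms agree, so the linear terms must agree:
$$\langle PW,HW\rangle=z_1(H). \tag{6}$$
Apply (6) with $U=w\in E$ and $W=w+v$, where $v\in K$. This gives $\langle w,Hv\rangle=0$, so $HE\perp K$. For the matrix $W$ in (a), it follows that $\pi(W)=\pi(W_1)+\pi(W_0)$, and (6) reads $\pi(W_1)=z_1$.

(c) Apply (a) and (b) to a matrix attaining both infima. Since $ME\perp K$,
$$N_M(z_1+z_0)\ge N_M(z_1)+N_M(z_0)\qquad\text{for all }z_0\in\mathcal I^\perp. \tag{7}$$
Suppose that $z_0\in\mathcal I^\perp$ also annihilates $\{H:HU=0\}$. Then $z_0(H)=2\langle HU,D\rangle$ for some matrix $D$. The matrix $[U\pm tD,\,tJD]$ has output $z_1\pm tz_0$, so
$$N_M(z_1+tz_0)+N_M(z_1-tz_0)\le2N_M(z_1)+O(t^2).$$
By (7), the left side is at least $2N_M(z_1)+2|t|N_M(z_0)$. Hence $z_0=0$, which proves (c). ∎

### A.3 Structure of a Single Block

Call a nonzero subspace $\mathcal I=\{H\in\mathcal H:HK=0\}$ *minimal* if each of its nonzero elements has kernel exactly $K$.

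**Lemma 3.** *Let $\mathcal I$ be minimal. Suppose that for all $P,H\in\mathcal I$ with $P\ne0$, there is $\Lambda\in\mathcal I$ such that $H^2=\Lambda$ on $E(P)$ and $-\Lambda\preceq H^2$. Then $E(H)\oplus E(-H)$ is the same subspace for all nonzero $H\in\mathcal I$.*

*Proof.* The case $\dim\mathcal I=1$ is trivial, so assume $\dim\mathcal I\ge2$. We work on $K^\perp$. There, every nonzero $H\in\mathcal I$ is invertible, with smallest singular value $\sigma(H)\ge c\|H\|$ for a fixed $c>0$. The set $S=\{P\in\mathcal I:\sigma(P)=1\}$ is homeomorphic to a sphere and is connected.

For $P\in S$ and $M$ in the span of $\{H^2:H\in\mathcal I\}$, let $\Lambda_P(M)$ be the unique element of $\mathcal I$ that agrees with $M$ on $E(P)$. It is determined by its value on any one nonzero vector of $E(P)$.

The map $P\mapsto\Lambda_P(M)$ is continuous. Indeed, let $P_i\to P$ and take unit vectors $w_i\in E(P_i)$. The matrices $\Lambda_{P_i}(M)$ have norm at most $\|M\|/c$. Every limit point $(w,\Lambda)$ of $(w_i,\Lambda_{P_i}(M))$ has $w\in E(P)$ and $\Lambda w=Mw$, so $\Lambda=\Lambda_P(M)$.

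**Step 1: diagonalization.** Fix $P\in S$. Let $E=E(P)$, $m=\dim E$, and let $U$ be an orthonormal basis matrix of $E$. The map $T_P(H)=\Lambda_P(PH+HP)-H$ satisfies $T_P(H)U=PHU$. It is therefore self-adjoint on $\mathcal I$ for the inner product $\langle HU,H'U\rangle$.

We have $T_P(P)=P$. Conversely, if $T_P(H)=H$, then $HE\subset E$. So $H$ has an eigenvector in $E$, some $H-c'P$ is singular, and $H=c'P$. Thus $\mathcal I$ has a basis consisting of $P$ and matrices $H_\alpha$ with
$$PH_\alpha U=\lambda_\alpha H_\alpha U,\qquad\lambda_\alpha\ne1.$$
Each $\lambda_\alpha$ is an eigenvalue of $P$, so $\lambda_\alpha>1$ or $\lambda_\alpha\le-1$.

**Step 2: every $\lambda_\alpha$ is negative.** Since $T_P$ is invertible and continuous in $P$, its number of negative eigenvalues is constant on $S$. It suffices to treat a point $P\in S$ that minimizes $\sigma(H)/\|H\|$ over $\mathcal I\setminus\{0\}$. There, the triangle inequality gives
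$$\sigma(P+tH_\alpha)+\sigma(P-tH_\alpha)\ge2.$$
Take a unit vector $w\in E$, and set $u=H_\alpha w$, $\mu=1/(1-\lambda_\alpha)$, and $v=w+t\mu u$. Then $(P+tH_\alpha)v=v+t^2\mu H_\alpha u$, so
$$\|(P+tH_\alpha)v\|^2=\|v\|^2+2\mu t^2\|u\|^2+O(|t|^3).$$
If $\lambda_\alpha>1$, then $\mu<0$ and $\sigma(P+tH_\alpha)<1$ for all small $t\ne0$. This is a contradiction.

**Step 3: an invariant subspace.** The integer $\dim E(P)$ is upper semicontinuous, so it is locally constant on a dense open set $S^\circ\subset S$. Fix $P\in S^\circ$ and indices $\alpha,\beta$.

For small $t$, the orthogonal projection $\Pi(t)$ onto $E(P+tH_\beta)$ is smooth. Put $U(t)=\Pi(t)U$. The columns of both $\dot U(0)$ and $H_\beta U$ are orthogonal to $E$. Differentiating the eigenvalue equation therefore gives
$$\dot U(0)=H_\beta U/(1-\lambda_\beta).$$

Let $M=PH_\alpha+H_\alpha P$. Then $MU(t)=\Lambda(t)U(t)$, where $\Lambda(t)\in\mathcal I$ and $\Lambda(0)=(1+\lambda_\alpha)H_\alpha$. The curve $\Lambda(t)$ is smooth because it solves an injective linear system with smooth coefficients. Differentiating gives $(M-\Lambda(0))H_\beta U\in\mathcal IU$, where $\mathcal IU=\{HU:H\in\mathcal I\}$. That is,
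$$\big(P-(1+\lambda_\alpha-\lambda_\beta)I\big)H_\alpha H_\beta U\in\mathcal IU.$$

Let $C$ be the component of $H_\alpha H_\beta U$ orthogonal to $\mathcal IU$. Left multiplication by $P$ is self-adjoint and preserves $\mathcal IU$, so $PC=(1+\lambda_\alpha-\lambda_\beta)C$. Since $(H_\alpha H_\beta+H_\beta H_\alpha)U\in\mathcal IU$, exchanging the indices replaces $C$ by $-C$. Hence also $PC=(1+\lambda_\beta-\lambda_\alpha)C$. Adding the two equations gives $PC=C$, so $C\subset E$. Consequently,
$$V'=E+\sum_\alpha H_\alpha E$$
is invariant under $\mathcal I$.

**Step 4: squares are scalar on $V'$.** The signature of $H|_{V'}$ is constant over $H\in S$, and $S$ contains both $P$ and $-P$. So $P$ has equally many positive and negative eigenvalues on $V'$. By Step 2, its positive eigenspace there is $E$, and thus $\dim V'=2m$. Each $H_\alpha E$ has dimension $m$, so all these spaces coincide. All $\lambda_\alpha$ therefore equal one number $\lambda$.

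If $P'\in S^\circ$ is near $P$, then $P'$ and $P'|_{V'}$ both have exactly $m$ eigenvalues near $1$. Hence $E(P')\subset V'$. By invariance and dimension, the construction at $P'$ yields the same $V'$. So every $H$ in an open subset of $\mathcal I$ has two eigenvalues on $V'$, each of multiplicity $m$. With $L(H)=\operatorname{tr}(H|_{V'})/m$, this means that $H^2-L(H)H$ is scalar on $V'$. The condition is polynomial, so it holds for all $H\in\mathcal I$.

Choose $H\ne0$ with $L(H)=0$. Then $H^2=qI$ on $V'$ for some $q>0$, and $\Lambda_P(H^2)=qP$. The hypothesis $-qP\preceq H^2$ gives $\lambda\ge-1$. Thus $\lambda=-1$ and $L(P)=0$. The same holds at all nearby $P'$, so $L\equiv0$.

**Step 5: the scalar is the same everywhere.** Fix $H\ne0$. By Step 4, $\Lambda_P(H^2)=q_PP$ for a scalar $q_P$ whenever $P\in S^\circ$. By continuity, this holds on all of $S$, with $q_P$ continuous. Since $q_P$ is an eigenvalue of $H^2$ and $S$ is connected, $q_P$ is constant. Taking $P=H/\sigma(H)$ gives $q_P=\sigma(H)^2$.

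Hence $E(\pm P)\subset E(H)\oplus E(-H)$ for all $P\in S$. Exchanging the roles of $P$ and $H$ completes the proof. ∎

### A.4 Assembling the Blocks

**Lemma 4.** *Suppose that every minimal $\mathcal I$, with kernel $K$, admits a nonzero sublayer $V_{\mathcal I}\subset K^\perp$ on which $H^2$ is scalar for all $H\in\mathcal I$, and such that*
$$\mathcal H=\mathcal I+\{H:HV_{\mathcal I}=0\}. \tag{8}$$
*Then there are minimal $\mathcal I_1,\dots,\mathcal I_s$ such that $\mathcal H=\bigoplus_j\mathcal I_j$ and the sum of the $V_j=V_{\mathcal I_j}$ is an HR product.*

*Proof.* Given $V_1,\dots,V_{j-1}$, let $\mathcal H_j$ consist of the elements of $\mathcal H$ that vanish on all of them. If $\mathcal H_j\ne0$, choose a nonzero element of least rank, and let $K_j$ be its kernel. Then $\mathcal I_j=\{H:HK_j=0\}$ lies in $\mathcal H_j$, and it is minimal by the choice of rank. The sublayer $V_j\subset K_j^\perp$ is orthogonal to its predecessors, and (8) gives $\mathcal H_j=\mathcal I_j\oplus\mathcal H_{j+1}$.

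The process ends with $\mathcal H_{s+1}=0$. So the restriction map $\mathcal H\to\bigoplus_j\mathcal H|_{V_j}$ is injective. Its target has dimension $\sum_j\dim\mathcal I_j=k$, so it is bijective. The scalar $H^2|_{V_j}$ is a positive definite quadratic form on $\mathcal H|_{V_j}$. Orthonormal coordinates for these forms give (2). ∎

## B Missing Proofs for the Classification

### B.1 Proof of Theorem 1

**Sufficiency.** For $W\subset V$, condition (2) gives
$$\|H(a)W\|^2=\sum_j\|a^j\|^2\|W_j\|^2,\qquad 2\|\phi_j(W)\|=\max_{\|a^j\|=1}\langle W_j,H(a)W_j\rangle\le\|W_j\|^2. \tag{9}$$
Equality holds exactly when $H(a)W_j=W_j$ for some unit $a^j$, and then $\phi_j=\frac12\|W_j\|^2a^j$. So every value of $\phi_j$ is attained with equality by a single column.

Let $W\subset V$ be a SAM solution. If some sample has $a_i^j\ne0$, then $R$ is strictly increasing in $\|W_j\|$ at fixed output, so equality holds in (9). Otherwise $V_j$ is frozen, $W_j=0$, and equality holds again. From $HW_j=W_j$ and $JH=-HJ$, we get $W_j^\top JW_j=0$. Summing over $j$ gives $X^\top X=Y^\top Y$.

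Now suppose that $W$ minimizes the loss of a complete noisy dataset. A SAM solution of that dataset has the same output as $W$. By the above, it has the same block norms, and hence the same value of $R$. A complete dataset has no frozen directions, so $W$ is one of its SAM solutions.

**Necessity.** Call $W$ *universal* if it attains $N_{H^2}(\pi(W))$ for every $H\in\mathcal H$. Applying rigidity to (4) and letting $\varepsilon\to0$ shows that every SAM solution is universal. In particular, every output has a universal preimage.

Next, every $U\subset E(P)$ is universal, for each $0\ne P=H(a)$. If $U$ has width $r$, then by (3) it is a SAM solution of the two samples $(a,\langle a,\phi(U)\rangle\pm1)$. For general $U$, take $\mathcal Z$ from A.1 with $z=\pi(U)$, and consider its face of matrices with range in $E(P)$. This face is compact, because $z(P)$ fixes the trace. Its extreme points have rank at most $r$, so they attain every $N_{H^2}(z)$. Their convex combination $UU^\top$ does too.

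Let $\mathcal I$ be minimal, let $P\in\mathcal I$ have $\sigma(P)=1$, and let $U$ be a basis matrix of $E(P)$. Universality of the matrices in $E(P)$ implies (5). Let $M\succ0$ be the sum of the squares of a basis of $\mathcal H$. Universal matrices attain $N_M$, so $MU\in\mathcal HU$ by Lemma 1. Lemma 2(b) then gives $ME(P)\perp K$, and Lemma 2(c) applies. A matrix in $\mathcal H$ that kills $U$ also kills $JU$. Hence (8) holds with $V_{\mathcal I}=E(P)\oplus E(-P)$.

For $H\in\mathcal I$, Lemma 1 gives $\Lambda$ with $H^2U=\Lambda U$ and $\pm\Lambda\preceq H^2$. These inequalities force $\Lambda\in\mathcal I$. By Lemma 3, $V_{\mathcal I}$ is invariant under $\mathcal I$ and all $H^2$ with $H\in\mathcal I$ are scalar on it. It is $J$-invariant, so by (8) it is a sublayer. Lemma 4 yields an HR product $V=\bigoplus_jV_j$.

It remains to show that every universal $W$ lies in $V$. Fix $j$, and define an inner product $q$ on $\mathcal I_j$ by $PH+HP=2q(P,H)I$ on $V_j$. Write $\pi(W)|_{\mathcal I_j}=c\,q(P,\cdot)$, with $c\ge0$ and $q(P,P)=\sigma(P)^2=1$. A vector $w\in E(P)$ with $\|w\|^2=c$ then satisfies $\pi(W)-\pi(w)\in\mathcal I_j^\perp$. By Lemma 2(a), $W\subset V_j\oplus K_j$, so $HW\subset V_j$ for $H\in\mathcal I_j$.

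Thus $HW\subset V$ for every $H\in\mathcal H$. The component of $W$ in $V^\perp$ is therefore killed by all of $\mathcal H$, and it vanishes by Assumption 1. ∎

### B.2 Proof of Theorem 2

The implication $3\Rightarrow1$ follows from the sufficiency argument in B.1, and $1\Rightarrow2$ is immediate.

Assume statement 2, and fix $z$ and $H\ne0$. Take a limit point, as $\varepsilon\to0$, of norm-minimal SAM solutions for (4). This shows that
$$\text{some matrix attains both }N_{H^2}(z)\text{ and }N_I(z). \tag{10}$$
For $H=0$, (10) is trivial.

Let $\mathcal I$ be minimal, let $P\in\mathcal I$ have $\sigma(P)=1$, and let $0\ne w\in E=E(P)$. By (10) and Lemma 2(a), $N_I(z)\ge\|w\|^2$ for all $z\in\pi(w)+\mathcal I^\perp$. So $w$ has least norm among all matrices with the same output on $\mathcal I$. Lemma 1, applied to $\mathcal I$ with $M=I$, gives $\Lambda\in\mathcal I$ with $\Lambda\preceq I$ and $\Lambda w=w$. Since $(\Lambda-P)w=0$, minimality gives $\Lambda=P$. Therefore $P\preceq I$, so $K^\perp=E\oplus JE$ and $P^2=I$ on $K^\perp$.

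Now let $U\subset E$. Any $W$ with $\pi(W)=\pi(U)$ satisfies $\|W\|^2\ge\langle W,PW\rangle=\|U\|^2$, with equality only if $W\subset E$. So $U$ attains $N_I(\pi(U))$. By (10), $N_{(P+tH)^2}(\pi(U))$ is attained by some $W\subset E$. Expanding $\|(P+tH)W\|^2$ proves (5).

Lemma 2(c), with $M=I$ and $U$ a basis matrix of $E$, now gives (8) for $V_{\mathcal I}=K^\perp$. So Lemma 4 applies. Each $\mathcal I_j$ vanishes on $V_j^\perp$, and hence $(\bigoplus_jV_j)^\perp$ lies in the common kernel of $\mathcal H$. This kernel is zero. ∎

### B.3 Proof of Corollary 1

For an indecomposable layer, an HR product must be all of $\mathbb R^n$, with $s=1$. The first two claims follow from Theorem 1 and the Hurwitz–Radon theorem.

In both examples, some $A(a)$ has a single nonzero entry, equal to $1$, in position $(1,1)$. Then $H(a)^2(I+J)/2$ is the projection onto the first coordinate vector $u$ of $\mathbb R^n$. So for any sublayer, $u$ lies either in it or in its complement. Applying $\mathcal H$ to $u$ produces all $Y$-coordinates, and applying it again produces all $X$-coordinates. Both layers are thus indecomposable. Finally, a rank-one matrix is square and invertible only if $d_1=d_2=1$. ∎

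### B.4 Proof of Corollary 2

After the orthogonal substitution $y(\gamma)\mapsto y(\gamma^{-1})$, the matrix $A(a)$ is left multiplication by $a$. Since $A(1)=I$, each sublayer has the form $D\oplus D$ for a left ideal $D$.

If the layer is rigid, then by (2), $A(a)$ acts on the $j$-th such ideal as $\|a^j\|$ times an isometry. So $\mathbb R[G]$ has no nonzero nilpotent element.

Conversely, suppose that it has none. By Wedderburn's theorem, its minimal two-sided ideals are division algebras. They are mutually orthogonal, because the orthogonal complement of an ideal is an ideal. On each of them, the symmetric matrix $A(a)^\top A(a)$ is a left multiplication with a real eigenvalue, and is therefore scalar. So the layer is an HR product, and it is rigid.

In a ring without nonzero nilpotents, every idempotent is central. Applying this to the average of a subgroup shows that every subgroup of $G$ is normal. By Dedekind (1897), $G$ is then abelian or $Q_8\times\mathbb Z_2^m\times O$, with $O$ abelian of odd order.

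We have $\mathbb R[Q_8]\cong\mathbb R^4\oplus\mathbb H$. If $O$ is nontrivial, then $\mathbb R[O]$ has a summand $\mathbb C$, and $\mathbb H\otimes\mathbb C\cong M_2(\mathbb C)$ contains nilpotents. If $O$ is trivial or $G$ is abelian, then $\mathbb R[G]$ is a product of division algebras. ∎

## C Missing Proofs for the Dynamics

### C.1 Proof of Theorem 3

**The identity.** Work on $V_j$. Choose an orthonormal basis of $\mathbb R^{k_j}$ in which $g^j=(\gamma,0,\dots,0)$ and $\tilde g^j=(u,v,0,\dots,0)$. By (2), the corresponding matrices $H_1,\dots,H_{k_j}$, together with $J$, are pairwise anticommuting symmetric involutions. If $k_j=1$, set $H_2=J$ and $v=0$. In a suitable orthonormal basis of $V_j$,
$$H_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix}\otimes I,\qquad H_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I.$$
The update is $W_j^+=\Gamma W_j$, where
$$\Gamma=C\otimes I,\qquad C=I-\eta\begin{pmatrix}u&v\\v&-u\end{pmatrix}\begin{pmatrix}1+\tau\gamma&0\\0&1-\tau\gamma\end{pmatrix},\qquad\det C=c_j.$$

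Any matrix $F$ that anticommutes with $H_1$ and $H_2$ has the form $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)\otimes F'$, so $\Gamma^\top F\Gamma=c_jF$. If $k_j\ge2$, this covers $J$ and $H_3,\dots,H_{k_j}$. If $k_j=1$, then $C$ is diagonal, and again $\Gamma^\top J\Gamma=c_jJ$. Hence $B_j^+=c_jB_j$.

Let $Q$ be the $2\times2$ Gram matrix of the upper and lower halves of $W_j$ in this basis. Then $Q^+=CQC^\top$, and
$$\Delta_j^2=\begin{cases}4\det Q-\sum_{i\ge3}\langle W_j,H_iW_j\rangle^2,&k_j\ge2,\\[2pt]4\det Q+\langle W_j,JW_j\rangle^2,&k_j=1.\end{cases}$$
The update multiplies every term by $c_j^2$.

**The rate.** Write $H=H(a)$, which has operator norm at most $1$. Here $g=ea$, $\tilde g=\tilde ea$, and $\tilde W=W+\operatorname{sgn}(e)\rho HW/h$. Therefore
$$\tilde e=e+\operatorname{sgn}(e)\rho h+\frac{\rho^2}{2h^2}\langle HW,H^2W\rangle.$$
The last term has magnitude at most $\rho^2/2\le\rho h/2$. So $\tilde e$ has the sign of $e$, and $|\tilde e|\ge|e|+\rho h/2$.

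With $\theta=\eta|\tilde e|\le\frac12$, the factor becomes
$$c_j=\big(1-\theta\|a^j\|^2\rho/h\big)^2-\theta^2\|a^j\|^2.$$
The first term is at least $\frac14$ and the subtracted term is at most $\frac14$. Hence $0\le c_j\le\exp(-2\theta\|a^j\|^2\rho/h)$. Substituting the lower bound on $|\tilde e|$ completes the proof. ∎
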